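# THE ATTAINABLE ACCURACY FOR COMMON SOLUTIONS OF VARIATIONAL INEQUALITY AND FIXED POINT PROBLEMS WITH INEXACT DATA

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We determine how accurately one can find a common solution of a monotone variational inequality and a fixed point problem when the values of both maps carry adversarial errors of size $\delta$. The monotone map is normalized to be $\frac12$-Lipschitz, and a common solution lies in the unit ball. In Hilbert space, with a nonexpansive map, each problem alone can be solved to residual $O(\delta\log(1/\delta))$. For the common solution problem, the best residual attainable with a dimension-free number of evaluations is $2\sqrt\delta+O(\delta)$. In $\mathbb R^n$, a residual $\varepsilon$ between $12\delta$ and $2\sqrt\delta$ costs $\big(2\sqrt\delta/(\varepsilon+O(\delta))\big)^{2n}$ evaluations, up to factors polynomial in $n$ and $1/\delta$. For exact but nearly consistent data, the threshold is the same, the exponent is $n$, and going below the threshold is NP-hard. In $L^p$, with a relatively nonexpansive map, the threshold has order $\delta^{(p-1)/2}$ for $1<p\le2$ and $\delta^{1/p}$ for $2\le p<\infty$. With a nonexpansive map and $p\ne2$, it does not tend to zero with $\delta$.

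**Keywords:** Shrinking projection algorithm, monotone map, relatively nonexpansive map, inexact data, lower complexity bound.

## 1. INTRODUCTION

Throughout, $E$ is a uniformly convex and uniformly smooth real Banach space with dual $E^*$ and closed unit ball $B$, and $C\subset E$ is nonempty, closed and convex. We consider

- a Lipschitz map $A:C\to E^*$ which is *monotone*, that is, $\langle Ax-Ay,x-y\rangle\ge0$ for $x,y\in C$;
- a map $U:E\to E$ which is *nonexpansive* ($1$-Lipschitz) or *relatively nonexpansive* (see Section 2).

Write $F(U)$ for the set of fixed points of $U$, and $VI(C,A)$ for the set of $z\in C$ with $\langle Az,y-z\rangle\ge0$ for all $y\in C$. The common solution problem asks for a point of
$$\Omega=VI(C,A)\cap F(U).$$

Many projection methods for this problem build on the extragradient method of Korpelevich [15] or on its subgradient version, due to Censor, Gibali and Reich [6]. Nadezhkina and Takahashi [18] obtained strong convergence to a point of $\Omega$ in Hilbert space, for nonexpansive $U$. Minjibir, Osisiogu and Nnyaba [17] obtained it in 2-uniformly convex, uniformly smooth spaces, for relatively nonexpansive $U$. Their method projects the starting point onto a decreasing sequence of sets, as in [23]. Each new set is cut out by a half-space whose depth depends on the current residual.

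These theorems assume that $\Omega\ne\emptyset$ and that both maps are evaluated exactly. The applications named in [17], such as signal processing and image recovery, have inexact data, and an arbitrarily small change in the data can make $\Omega$ empty. One therefore needs to know what accuracy survives, and how it depends on the space.

To make this precise, multiply $A$ by a constant so that **$A$ is $\frac12$-Lipschitz**, and rescale the space so that the solution is sought in $B$. For $x\in C$ and $f\in E^*$, put
$$Y(x,f)=\operatorname*{argmin}_{y\in C}\Big\{\langle f,y\rangle+\tfrac12\|y-x\|^2\Big\}.$$
In Hilbert space, $Y(x,f)=P_C(x-f)$, where $P_C$ is the metric projection. The *residual*
$$\rho(x)=\big(\|x-Y(x,Ax)\|^2+\|x-Ux\|^2\big)^{1/2}$$
vanishes exactly on $\Omega$. An *$\varepsilon$-solution* is a point $x\in C$ with $\rho(x)\le\varepsilon$. For $0<\delta\le1$ we study two kinds of inexactness.

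- **(P$_1$) Nearly consistent data**, in Hilbert space. Exact values of $A$ and $U$ are available. There are $z\in C\cap B$ and $a,b\in\delta B$ with $z\in VI(C,A-a)$ and $z-Uz=b$.
- **(P$_2$) Inexact values.** Here $\Omega\cap B\ne\emptyset$, but we can evaluate only maps $\tilde A,\tilde U$ with $\|\tilde Ax-Ax\|\le\delta$ and $\|\tilde Ux-Ux\|\le\delta$ for all $x$.

An algorithm knows $E,C,\delta,\varepsilon$ and evaluates the available maps at adaptively chosen points. Only evaluations are counted. It may be randomized, and it must return an $\varepsilon$-solution with probability at least $\frac12$ on every instance. The accuracy $\varepsilon$ is *attainable* if one finite number of evaluations suffices for all instances.

Much is known about a single problem with exact data. There are nearly optimal dimension-free rates [9], and polynomial-time algorithms both under the Minty condition [3] and for $\ell_p$-nonexpansive maps [8, 11]. Upper bounds in the presence of errors are known for the Krasnosel'skii–Mann iteration [4], and for shrinking projection methods with inexact projections [13]. It is also classical that convex combinations of approximate fixed points are approximately fixed, with a square-root loss in Hilbert space; see [5]. These results do not say whether such a loss is forced on every algorithm, and we know of no earlier lower bound of this kind for (P$_1$) or (P$_2$).

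The purpose of this paper is to determine the attainable accuracy. The results for (P$_2$), in infinite-dimensional spaces and as $\delta\to0$, are as follows.

| Space | Problem | Best attainable residual |
|---|---|---|
| Hilbert | either problem alone, $U$ nonexpansive | $O(\delta\log(1/\delta))$ |
| Hilbert | common solution, $U$ nonexpansive | $2\sqrt\delta+O(\delta)$ |
| $L^p$, $1<p\le2$ | common solution, $U$ relatively nonexpansive | $\Theta(\delta^{(p-1)/2})$ |
| $L^p$, $2\le p<\infty$ | common solution, $U$ relatively nonexpansive | $\Theta(\delta^{1/p})$ |
| $L^p$, $1<p<\infty$, $p\ne2$ | common solution, $U$ nonexpansive | bounded away from $0$ |

In $\mathbb R^n$ we also find the exponential cost of going below the threshold, for both (P$_1$) and (P$_2$). Section 4 shows that the threshold for (P$_1$) persists for explicitly given maps unless P $=$ NP. It also proves a square-root lower bound for the convex dual gap function.

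Several tools are borrowed. The direction used for cutting comes from projection and contraction methods [22]. The lower bounds use the hiding argument of Nemirovsky and Yudin [19]; compare [20] for approximately convex minimization. The net for (P$_1$) uses Minty's parametrization of a monotone graph, in the spirit of Dudley's approximation of convex bodies [10]. The first row of the table is an application of recursive regularization [2, 7] and is included for comparison.

## 2. PRELIMINARY

Let $J:E\to E^*$ be the normalized duality map, and let
$$\phi(x,y)=\|x\|^2-2\langle Jy,x\rangle+\|y\|^2.$$
Then $(\|x\|-\|y\|)^2\le\phi(x,y)\le(\|x\|+\|y\|)^2$, and $f\mapsto\phi(x,J^{-1}f)$ is convex. The generalized projection $\Pi_Cx$ minimizes $\phi(\cdot,x)$ over $C$. In particular, $\Pi_C0$ is the point of $C$ of least norm.

The map $U$ is *relatively nonexpansive* if the following hold:

- $F(U)\neq\emptyset$;
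- $\phi(z,Ux)\le\phi(z,x)$ for $z\in F(U)$ and $x\in E$;
- $x\in F(U)$ whenever $x_k\rightharpoonup x$ and $\|x_k-Ux_k\|\to0$.

The set $F(U)$ is then closed and convex [16]. So is $VI(C,A)$, which by Minty's lemma consists of the $z\in C$ with $\langle Ay,y-z\rangle\ge0$ for all $y\in C$.

For $0<t\le1$ define
$$\Psi(t)=\inf\{\phi(x,y):x,y\in4B,\ \|x-y\|\ge t\},$$
$$\omega(t)=\sup\{\|Jx-Jy\|:x,y\in4B,\ \|x-y\|\le t\}.$$
Uniform convexity gives $\Psi(t)>0$ [14], and uniform smoothness gives $\omega(t)\to0$ as $t\to0$. Taking $x=0$ shows that $\Psi(t)\le t^2$ and $\omega(t)\ge t$. In $L^p$ and $\ell_p^n$, $1<p<\infty$, there are positive constants depending only on $p$ such that [1, 24]
$$\Psi(t)\ge k_p\,t^{\max\{p,2\}},\qquad\omega(t)\le K_p\,t^{\min\{p,2\}-1}.\tag{1}$$

**Lemma 1** (Alber [1]). *For $z\in C$ and $x\in E$, we have $\phi(z,\Pi_Cx)+\phi(\Pi_Cx,x)\le\phi(z,x)$.*

**Lemma 2** (Rogers [21]). *For $0<\ell\le1$, the Euclidean unit ball of $\mathbb R^n$ is covered by at most $Kn^{5/2}\ell^{-n}$ balls of radius $\ell$ centred in it, where $K$ is an absolute constant.*

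**Lemma 3** (Guruswami and Sudan [12]). *Let $q$ be prime, let $k\ge1$, and let $W$ be a nonnegative integer-valued function on $\mathbb F_q^2$. All polynomials $P$ over $\mathbb F_q$ of degree at most $k$ with*
$$\sum_sW(s,P(s))>\Big(k\sum_{s,t}W(s,t)^2\Big)^{1/2}$$
*can be listed in time polynomial in $q$, $k$ and $\sum W$.*

**Lemma 4.** *Let $\delta\ge0$ and $\|\tilde A-A\|\le\delta$ on $C$. For $x\in C$ put*
$$y=Y(x,\tilde Ax),\qquad r=\|x-y\|,\qquad d=J(x-y)-\tilde Ax+\tilde Ay.$$
*Then:*

*(i) $\|d\|\le\frac32r+2\delta$ and $\langle d,x-y\rangle\ge\frac12r^2-2\delta r$. Also $\langle d-\tilde Ay,y-z\rangle\ge0$ for all $z\in C$.*

*(ii) $\langle d,x-z\rangle\ge\frac12r^2-3\delta r-\delta\|x-z\|$ for all $z\in VI(C,A)$.*

*(iii) The number $r_0=\|x-Y(x,Ax)\|$ satisfies $(r-r_0)^2\le\delta(r+r_0)$.*

*Proof.* The first two claims in (i) follow from $\|\tilde Ax-\tilde Ay\|\le r/2+2\delta$. The third is the optimality condition for $y$.

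For $z\in VI(C,A)$ we have $\langle Ay,y-z\rangle\ge0$. Hence $\langle d,y-z\rangle\ge-\delta(r+\|x-z\|)$, and (ii) follows.

Let $y_0=Y(x,Ax)$. Adding the optimality conditions for $y$ and $y_0$ gives
$$(r-r_0)^2\le\langle J(x-y)-J(x-y_0),y_0-y\rangle\le\delta\|y-y_0\|\le\delta(r+r_0).\qquad\square$$

**Lemma 5.** *Fix $C$, and fix default answers to all possible evaluations. Suppose that a random instance comes with a set $V$ of points such that*

- *on $V$, the answers are the default ones;*
- *no point of $V$ is an acceptable output;*
- *$\Pr(x\notin V)\le\pi$ for each fixed point $x$.*

*Then every algorithm needs at least $\frac1{2\pi}-1$ evaluations.*

*Proof.* Fix the random choices of an algorithm with $N$ evaluations, and run it with the default answers. This produces $N+1$ points, including the output, which do not depend on the instance. If they all lie in $V$, the true run is identical and fails. So the probability of success is at most $(N+1)\pi$. $\square$

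**Lemma 6.** *Let $1<p<\infty$ and $q=\max\{p,2\}$. Let $\xi$ be a sum of $m$ independent, mean zero random vectors of $\ell_p$, supported on fixed disjoint blocks and each of norm at most $m^{-1/p}$. For every functional $f$ with $\|f\|\le1$ and every $0<\eta\le1$,*
$$\Pr(\langle f,\xi\rangle>\eta)\le e^{-k/2},\qquad k=\lfloor(\eta/2)^qm\rfloor.$$

*Proof.* We may assume $k\ge1$. Let $a_i$ be $m^{-1/p}$ times the norm of $f$ on the $i$th block. Then $a_i$ bounds the $i$th summand of $\langle f,\xi\rangle$. Hölder's inequality gives $\|(a_i)\|_{q'}\le m^{-1/q}$, where $q'=q/(q-1)$.

The $k$ largest $a_i$ therefore have sum at most $(k/m)^{1/q}\le\eta/2$. Each of the others is at most $k^{-1/q'}m^{-1/q}$, so their squares have sum at most $k^{2/q-1}m^{-2/q}\le(\eta/2)^2/k$. Apply Hoeffding's inequality to these remaining summands. $\square$

## 3. MAIN RESULT

We begin with an algorithm for (P$_2$) with $U$ relatively nonexpansive. Let $0<\varepsilon\le1$ satisfy
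$$18\,\omega(\delta)\le\Psi(\varepsilon/4).\tag{2}$$
In particular, $\delta\le\varepsilon^2/288$. Starting from $C_0=C$, compute
$$\begin{cases}
x_k=\Pi_{C_k}0,\quad y_k=Y(x_k,\tilde Ax_k),\quad w_k=\tilde Ux_k,\\
r_k=\|x_k-y_k\|,\quad s_k=\|x_k-w_k\|,\quad d_k=J(x_k-y_k)-\tilde Ax_k+\tilde Ay_k,\\
\text{stop and return }x_k\quad\text{if }\max\{r_k,s_k\}\le\varepsilon/2,\\
C_{k+1}=\{z\in C_k:\langle d_k,x_k-z\rangle\ge r_k^2/4\}\quad\text{if }r_k>\varepsilon/2,\\
C_{k+1}=\{z\in C_k:\phi(z,w_k)\le\phi(z,x_k)+9\omega(\delta)\}\quad\text{otherwise.}
\end{cases}\tag{3}$$

**Remark 1.** The algorithm is well defined. Both constraints are affine in $z$, so each $C_k$ is closed and convex. We check by induction that $C_k$ contains every $z\in\Omega\cap B$. If $z\in C_k$, then $\|x_k\|\le\|z\|\le1$.

When $r_k>\varepsilon/2$, Lemma 4(ii) gives
$$\langle d_k,x_k-z\rangle\ge\tfrac12r_k^2-3\delta r_k-2\delta\ge\tfrac14r_k^2.$$
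For the other cut, $\phi(z,Ux_k)\le\phi(z,x_k)\le4$ gives $\|Ux_k\|\le3$ and $\|w_k\|\le4$. Therefore
$$\phi(z,w_k)\le\phi(z,Ux_k)+2\omega(\delta)+7\delta\le\phi(z,x_k)+9\omega(\delta).$$

**Theorem 1.** *Consider (P$_2$) with $U$ relatively nonexpansive, and assume (2). Algorithm (3) returns an $\varepsilon$-solution after at most $2/\Psi(\varepsilon/16)$ cuts. If $A,U$ are fixed and the pairs $(\delta_j,\varepsilon_j)$ satisfy (2) with $\varepsilon_j\to0$, then the outputs converge strongly to $\Pi_\Omega0$.*

*Proof.* **Step 1: The number of cuts.** For a cut of the first kind, $\|d_k\|\le2r_k$. Hence $\|x_{k+1}-x_k\|\ge r_k/8>\varepsilon/16$.

For a cut of the second kind, $x_{k+1}$ is at distance at least $\varepsilon/4$ from $x_k$ or from $w_k$. In the latter case, $\phi(x_{k+1},x_k)\ge\Psi(\varepsilon/4)-9\omega(\delta)$.

Thus $\phi(x_{k+1},x_k)\ge\frac12\Psi(\varepsilon/16)$ in all cases. By Lemma 1, $\phi(x_{k+1},x_k)\le\|x_{k+1}\|^2-\|x_k\|^2$, and these differences have sum at most $1$.

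**Step 2: The output.** Let $x$ be the output and $r_0=\|x-Y(x,Ax)\|$. If $r_0>0.6\varepsilon$, then Lemma 4(iii) gives $r_0^2/36\le2\delta r_0$. So $r_0\le72\delta\le\varepsilon/4$, a contradiction. Also $\|x-Ux\|\le\varepsilon/2+\delta\le0.6\varepsilon$. Hence $\rho(x)\le\varepsilon$.

**Step 3: Convergence.** Let $z_0=\Pi_\Omega0$. By Remark 1, the outputs $x^j$ satisfy $\|x^j\|\le\|z_0\|$. Any weak cluster point $\bar x$ lies in $C\cap F(U)$. Put $y^j=Y(x^j,Ax^j)$. For $z\in C$,
$$\langle Az,z-y^j\rangle\ge\langle Ay^j,z-y^j\rangle\ge-\tfrac32\varepsilon_j\|z-y^j\|.$$
So $\bar x\in\Omega$ by Minty's lemma, and therefore $\bar x=z_0$. It follows that $x^j\rightharpoonup z_0$ and $\|x^j\|\to\|z_0\|$. Uniform convexity gives $x^j\to z_0$. $\square$

In Hilbert space we can find both the sharp threshold and the cost of going below it.

**Theorem 2.** *Let $U$ range over nonexpansive maps, let $\gamma\in\{1,2\}$, and let $\varepsilon>12\delta$. The least number $N_\gamma$ of evaluations needed to solve (P$_\gamma$) in Euclidean $\mathbb R^n$, $n\ge2$, satisfies*
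$$\frac12\left(\frac{2\sqrt\delta}{\varepsilon+4\delta}\right)^{\gamma(n-1)}-1\ \le\ N_\gamma\ \le\ \frac{Kn^{5/2}}{\delta^2}\max\left\{1,\frac{2\sqrt\delta}{\varepsilon-12\delta}\right\}^{\gamma n},\tag{4}$$
*where $K$ is an absolute constant. The upper bound is achieved deterministically, and the lower bound holds for all $\varepsilon>0$.*

*In an infinite-dimensional Hilbert space, $30\delta^{-2}$ evaluations suffice if $\varepsilon\ge2\sqrt\delta+12\delta$, and no finite number suffices if $\varepsilon<2\sqrt\delta-4\delta$.*

The lower bound uses the following maps.

**Lemma 7.** *Let $H_0$ be a Hilbert space, $0<\lambda<\frac14$, $\kappa=\frac12-2\lambda$ and $\sigma=2\sqrt{\kappa\lambda}$. Suppose that $G:H_0\to H_0$ and $h:H_0\to[0,\infty)$ satisfy, for all $x,x'$,*
$$\langle Gx-Gx',x-x'\rangle\ge\|Gx-Gx'\|^2,\qquad|h(x)-h(x')|\le\sigma\|Gx-Gx'\|.$$
*On $H_0\times\mathbb R$ put $C=\{(x,t):t\ge0\}$ and*
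$$A(x,t)=\big(\lambda Gx,\ \kappa t-h(x)\big),\qquad U(x,t)=\big(x-\lambda Gx,\ -h(x)\big).\tag{5}$$
*Then $A$ is monotone and $\frac12$-Lipschitz, $U$ is nonexpansive, and $\rho(x,t)^2\ge2h(x)^2$ on $C$.*

*Proof.* Let $\Delta$ denote the difference between two points or between their images. Note that $\|\Delta G\|\le\|\Delta x\|$. Since $\sigma^2=4\kappa\lambda=2\lambda-8\lambda^2$,
$$\langle\Delta A,(\Delta x,\Delta t)\rangle\ge\lambda\|\Delta G\|^2+\kappa|\Delta t|^2-\sigma\|\Delta G\||\Delta t|\ge0,$$
$$\|\Delta A\|^2\le(\lambda^2+\kappa^2+\sigma^2)\|(\Delta x,\Delta t)\|^2\le(\kappa+2\lambda)^2\|(\Delta x,\Delta t)\|^2,$$
$$\|\Delta U\|^2\le\|\Delta x\|^2-(2\lambda-\lambda^2-\sigma^2)\|\Delta G\|^2\le\|\Delta x\|^2.$$
For $t\ge0$, the point $(x,t)-A(x,t)$ lies in $C$. Hence
$$\rho(x,t)^2\ge(\kappa t-h(x))^2+(t+h(x))^2\ge2h(x)^2.\qquad\square$$

*Proof of Theorem 2.* **Step 1: The lower bound.** We may assume $\varepsilon+4\delta<2\sqrt\delta$, since otherwise the bound is trivial. Then $\delta<\frac14$ and $\varepsilon+4\delta<1$. Put
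$$\ell=\Big(\frac{\varepsilon+4\delta}{2\sqrt\delta}\Big)^\gamma<1.$$
Choose $\xi$ uniformly in the unit ball of $H_0=\mathbb R^{n-1}$. We use Lemma 7 with
$$h(x)=\sigma\min\{\ell,\|x-\xi\|\},\qquad V=\{(x,t):\|x-\xi\|\ge\ell\}.$$
On $V\cap C$ we have $\rho^2\ge2\sigma^2\ell^2=4\lambda\ell^2(1-4\lambda)$.

For $\gamma=1$, take $\lambda=\delta$ and $G=I$. At $z=(\xi,0)$ we have $Az=z-Uz=(\delta\xi,0)$, so this is an instance of (P$_1$). On $V$, the formulas for $A$ and $U$ do not involve $\xi$. On $V\cap C$,
$$\rho^2\ge(\varepsilon+4\delta)^2(1-4\delta)>\varepsilon^2.\tag{6}$$

For $\gamma=2$, take $\lambda=\delta/\ell<\frac14$ and $Gx=P_{\ell B}(x-\xi)$. Then $h=\sigma\|G(\cdot)\|$, so Lemma 7 applies, and $(\xi,0)\in\Omega$. Since $\|\lambda Gx\|\le\delta$, we may define $\tilde A,\tilde U$ by replacing $\lambda Gx$ with $0$ in (5). On $V$, these maps do not involve $\xi$. On $V\cap C$,
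$$\rho^2\ge4\delta\ell-16\delta^2=(\varepsilon+4\delta)^2-16\delta^2>\varepsilon^2.$$

In both cases, a fixed point lies outside $V$ with probability at most $\ell^{n-1}$. Lemma 5 gives the lower bound. In infinite dimension, choose $\xi$ in the unit ball of a subspace of $H_0$ of arbitrarily large finite dimension.

**Step 2: Two families of cuts.** Put
$$e=\varepsilon-12\delta,\qquad\ell=\min\{1,e/(2\sqrt\delta)\}^\gamma.$$
At $x\in C$, compute $y,r,d$ as in Lemma 4, and set
$$s=\|x-\tilde Ux\|,\qquad\tilde\rho=(r^2+s^2)^{1/2},\qquad g=d+x-\tilde Ux.$$
For $\gamma=1$ we have $\tilde A=A$ and $\tilde U=U$. In both cases, $|\tilde\rho-\rho(x)|\le2\delta$ and $\|g\|\le2\tilde\rho+2\delta$. Nonexpansiveness of $U$ means that
$$\langle(I-U)x-(I-U)z,x-z\rangle\ge\tfrac12\|(I-U)x-(I-U)z\|^2.\tag{7}$$

Let $\gamma=2$ and $z\in\Omega\cap B$. By (7), $\langle x-\tilde Ux,x-z\rangle\ge\frac12s^2-\delta s-\delta\|x-z\|$. Adding Lemma 4(ii) gives
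$$\langle g,x-z\rangle\ge\tfrac12\tilde\rho^2-4\delta\tilde\rho-2\delta\|x-z\|.\tag{8}$$

Let $\gamma=1$, with $z,a,b$ as in (P$_1$). Lemma 4(i), with zero error, gives $\langle d-a,y-z\rangle\ge\langle Ay-a,y-z\rangle\ge0$. Hence $\langle d-a,x-z\rangle\ge\frac12r^2-\delta r$. Together with (7), this yields
$$\langle g-a-b,x-z\rangle\ge\tfrac12\tilde\rho^2-2\delta\tilde\rho.$$
Now put $\zeta=z+(a+b)/(2\delta)\in2B$. For every $c$,
$$g+2\delta(x-c)=(g-a-b)+2\delta\big((x-z)+(\zeta-c)\big).$$
Completing the square, we obtain
$$\langle g+2\delta(x-c),x-z\rangle\ge\tfrac12\tilde\rho^2-4\delta\tilde\rho-\tfrac\delta2\|\zeta-c\|^2.\tag{9}$$
The last term is linear in a distance in (8) and quadratic in (9). This is the source of the two exponents.

**Step 3: The algorithm.** By Lemma 2, at most $Kn^{5/2}\ell^{-n}$ centres $c$ are needed for either of the following covers.

- For $\gamma=2$, cover $B$ by balls of radius $\ell$. For a centre $c$, put $o=c$, $R=\ell$ and $g_c=g$.
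- For $\gamma=1$, cover $2B$ by balls of radius $2\ell$ centred in $2B$. For a centre $c$, put $o=0$, $R=1$ and $g_c=g+2\delta(x-c)$.

Make one run for each centre, starting from $C_0=C$. Abandon the run if $C_k$ misses $o+RB$. Otherwise let $x_k=P_{C_k}o$, and compute $\tilde\rho$ and $g_c$ at $x_k$. If $\tilde\rho\le\varepsilon-2\delta$, return $x_k$, which is an $\varepsilon$-solution. If not, set
$$C_{k+1}=\{v\in C_k:\langle g_c,x_k-v\rangle\ge m_k\},\qquad m_k=\tfrac12\tilde\rho^2-4\delta\tilde\rho-\tfrac12e^2.$$

When a cut is made, $\tilde\rho>e+10\delta$. Hence
$$m_k\ge6\delta\tilde\rho-50\delta^2\ge\delta\tilde\rho,\qquad\|g_c\|\le2\tilde\rho+6\delta\le3\tilde\rho.$$
So $\|x_{k+1}-x_k\|\ge\delta/3$. By Lemma 1, each cut increases $\|x_k-o\|^2$ by at least $\delta^2/9$. A run therefore has at most $10\delta^{-2}$ iterates, each costing three evaluations.

**Step 4: Some run is never abandoned.** For $\gamma=2$, take $c$ with $\|z-c\|\le\ell$. If $z\in C_k$, then Lemma 1 gives $\|x_k-z\|\le\ell$. Since $2\delta\ell\le e^2/2$, inequality (8) shows that $z\in C_{k+1}$.

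For $\gamma=1$, take $c$ with $\|\zeta-c\|\le2\ell$. Since $2\delta\ell^2\le e^2/2$, inequality (9) shows that $z$ survives every cut.

In both cases $z\in o+RB$, so this run returns a point. This proves (4). If $\varepsilon\ge2\sqrt\delta+12\delta$, then $\ell=1$, and the single centre $c=0$ works in any Hilbert space. $\square$

The square-root loss in Theorem 2 comes from solving the two problems together. Separately, each can be solved almost to the level of the error.

**Proposition 1.** *Let $E$ be a Hilbert space and $\delta\le\frac14$. If $VI(C,A)\cap B\ne\emptyset$, then $O(\delta^{-2})$ values of $\tilde A$ suffice to find $x\in C$ with $\|x-P_C(x-Ax)\|=O(\delta\log(1/\delta))$. If $U$ is nonexpansive and $F(U)\cap B\ne\emptyset$, then $O(\delta^{-2})$ values of $\tilde U$ suffice to find $x\in E$ with $\|x-Ux\|=O(\delta\log(1/\delta))$.*

*Proof.* The second claim is the first with $C=E$ and $A=(I-U)/4$. For the first, let $\lambda_i=2^i\delta$ and $\Lambda_k=\sum_{i=0}^k\lambda_i$. Let $m$ be the least index with $\lambda_m\ge\frac14$. Starting from $c_0=0$, define for $k\le m$
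$$A_kx=Ax+\sum_{i=0}^k\lambda_i(x-c_i).$$
This map is $\Lambda_k$-strongly monotone and $2$-Lipschitz. Let $z_k$ be the point of $VI(C,A_k)$. Comparing $z_0$ with a point of $VI(C,A)\cap B$ gives $\|z_0\|\le1$.

The map $P_C(I-\frac14\Lambda_kA_k)$ has Lipschitz constant at most $1-\Lambda_k^2/8$, and we can evaluate it with error $\Lambda_k\delta/4$. The accumulated error of its iterates is thus at most $2\delta/\Lambda_k\le2\cdot2^{-k}$. Iterate from $P_Cc_k$ to obtain $c_{k+1}\in C$ with $\|c_{k+1}-z_k\|\le3\cdot2^{-k}$.

Adding the inequalities that define $z_k$ and $z_{k+1}$ gives $\|z_{k+1}-z_k\|\le\|c_{k+1}-z_k\|$. So stage $k$ starts within $12\cdot2^{-k}$ of $z_k$ and needs $O(\Lambda_k^{-2})$ steps. Moreover, $\lambda_i\|z_m-c_i\|\le18\delta$ for all $i\le m$. Hence
$$\|z_m-P_C(z_m-Az_m)\|\le\|A_mz_m-Az_m\|\le18(m+1)\delta.$$
Return $c_{m+1}$, which is within $12\delta$ of $z_m$. $\square$

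We next show that Theorem 1 has the best possible order in $L^p=L^p(0,1)$. Put
$$\beta(p)=\frac{\min\{p,2\}-1}{\max\{p,2\}}.$$

**Theorem 3.** *Let $1<p<\infty$, and consider (P$_2$) with $U$ relatively nonexpansive. There are $K_1,K_2,\delta_0>0$, depending only on $p$, such that the following hold for $\delta<\delta_0$.*

*(i) In $L^p$ and $\ell_p^n$, Algorithm (3) reaches $\varepsilon=K_1\delta^{\beta(p)}$ with $O(\varepsilon^{-\max\{p,2\}})$ evaluations, uniformly in $n$.*

*(ii) In $\ell_p^n$, reaching $\varepsilon=K_2\delta^{\beta(p)}$ requires at least $e^{\tau n}$ evaluations for all large $n$, where $\tau=\tau(p,\delta)>0$. This holds even if $A=0$, $C$ is a half-space and $U$ is continuous.*

*(iii) If $E$ contains almost isometric copies of every $\ell_p^n$, then $K_2\delta^{\beta(p)}$ is not attainable in $E$.*

Part (iii) applies to $L^p$. By Dvoretzky's theorem, it also applies with $p=2$ to every infinite-dimensional $E$.

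*Proof.* Part (i) follows from Theorem 1 and (1). For the other parts, put $q=\max\{p,2\}$ and $s=\delta^{\min\{p,2\}-1}$. Let $r>0$ be small, and let $\sigma_1,\dots,\sigma_m$ be independent random signs.

**Step 1: A small displacement with a large effect on $\phi$.** For $p\le2$, take
$$a=(\tfrac14,\tfrac14,0,\dots,0),\quad v=a+r(e_1-e_2),\quad\xi=\tfrac12m^{-1/p}(0,0,\sigma_1,\dots,\sigma_m).$$
For $p>2$, take
$$a=\tfrac12(2m)^{-1/p}(0,1,\dots,1),\quad v=a+re_1,\quad\xi=\tfrac12(2m)^{-1/p}(0,\sigma_1,-\sigma_1,\dots,\sigma_m,-\sigma_m).$$
Choose $m$ as large as $n$ permits, padding with a zero if necessary. In both cases, $\|a\|\le\frac12$ and $\|\xi\|=\frac12$. Set
$$z=a+\xi,\qquad u=v+\delta\xi,\qquad C=\{x:x_1\le a_1\}.$$
Then $z\in C\cap B$ and $\operatorname{dist}(u,C)=r$.

Write $j(u)=(|u_i|^{p-1}\operatorname{sgn}u_i)_i$, so that $Ju=\|u\|^{2-p}j(u)$. Taylor expansion gives
$$\|u\|^p=\|a\|^p+O(r^q+\delta s),\qquad\langle j(u),a\rangle=\|a\|^p+O(r^q+\delta s),$$
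with constants depending only on $p$. Hence $\phi(a,u)=O(r^q+\delta s)$. On the other hand, $\langle j(u),\xi\rangle\ge2^{-p}s$.

Take $r=3K_2s^{1/q}=3K_2\delta^{\beta(p)}$. If $K_2$ and $\delta_0$ are small enough, there is $\eta\in(0,1]$, depending only on $p$ and $\delta$, such that for all choices of signs
$$2\langle Ju,\xi\rangle-\phi(a,u)>3\eta.\tag{10}$$

**Step 2: The map $U$.** With $D=\|z\|^2-\|a\|^2$, we have for every $x$
$$\phi(z,x)=D+\phi(a,x)-2\langle Jx,\xi\rangle.$$
So $0\le\phi(z,u)<D-3\eta$ by (10). Let $V=\{x:\langle Jx,\xi\rangle\le\eta\|x\|\}$. For $x\in V$,
$$\phi(z,x)\ge D+(\|x\|-\|a\|)^2-2\eta\|x\|\ge D-2\eta.$$
Define
$$\theta(x)=\min\Big\{1,\frac{\phi(z,x)}{D-2\eta}\Big\},\qquad Ux=J^{-1}\big(\theta(x)Ju+(1-\theta(x))Jz\big).$$
The map $U$ is continuous and equals $u$ on $V$. By convexity,
$$\phi(z,Ux)\le\theta(x)\phi(z,u)\le\frac{D-3\eta}{D-2\eta}\,\phi(z,x).\tag{11}$$
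Thus $F(U)=\{z\}$. If $(x_k)$ is bounded and $\|x_k-Ux_k\|\to0$, then $\phi(z,x_k)-\phi(z,Ux_k)\to0$ by uniform smoothness, and (11) forces $x_k\to z$. So $U$ is relatively nonexpansive.

**Step 3: The lower bounds.** Let $A=0$. Put $\tilde U=v$ on $V$ and $\tilde U=U$ elsewhere, which is allowed because $\|u-v\|\le\delta$. Every $x\in V\cap C$ has $\rho(x)=\|x-u\|\ge r$. Lemmas 5 and 6 now give (ii).

For (iii), fix $m$ and take embeddings $T_i:\ell_p^n\to E$ with $(1-1/i)\|x\|\le\|T_ix\|\le\|x\|$. The convex functions $\|T_ix\|^2$ converge to the differentiable function $\|x\|^2$, so their derivatives converge too. For large $i$, inequality (10) therefore holds for the images of $a,u,\xi$, for all $2^m$ choices of signs.

Extend the first coordinate functional to $E$ with norm at most $2$, and use it to define $C$. Step 2 applies in $E$, and $\rho\ge r/2$ on $V\cap C$. Apply Lemma 6 to $T_i^*Jx/\|x\|$, and then Lemma 5. The resulting lower bound tends to infinity with $m$. $\square$

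Outside Hilbert space, [17] replaces nonexpansive maps by relatively nonexpansive ones. The next theorem shows that in $L^p$ some such change is necessary for stability.

**Theorem 4.** *Let $1<p<\infty$, $p\ne2$, and consider (P$_2$) with $U$ nonexpansive. There is $\varepsilon_p>0$ such that, for every $0<\delta<\varepsilon_p$, finding an $\varepsilon_p$-solution in $\ell_p^n$ requires at least $e^{\tau n}$ evaluations for all large $n$, where $\tau=\tau(p,\delta)>0$. In $L^p$, the accuracy $\varepsilon_p$ is not attainable for any such $\delta$.*

*Proof.* The coordinates of $b=(1,1,-2^{1/(p-1)})$ have nonzero sum, while those of $j(b)$ have sum zero. Form $z\in\ell_p^{3m}$ from $m$ independent, uniformly random cyclic shifts of $b$, and normalize it so that $\|z\|=1$. Then $Jz$ satisfies the hypothesis of Lemma 6 in $\ell_{p'}$, where $p'=p/(p-1)$.

The functional $f=(3m)^{-1/p'}(1,\dots,1)$ has norm one, and $\alpha=\langle f,z\rangle\ne0$ depends only on $p$. Put
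$$A=0,\qquad C=\{x:\langle f,x\rangle=\alpha\},\qquad Ux=(1-\|x-z\|)_+\,z.$$
Then $U$ is nonexpansive and $z\in\Omega$.

Let $V$ consist of the points with $\|x\|\ge2$ or $\langle Jz,x\rangle\le\delta$. Since $\|x-z\|\ge1-\langle Jz,x\rangle$, we have $\|Ux\|\le\delta$ on $V$, and we may set $\tilde U=0$ there. On $V\cap C$,
$$\rho(x)\ge\|x\|-\delta\ge|\alpha|-\delta.$$
Take $\varepsilon_p=|\alpha|/2$. Lemma 6 with $\eta=\delta/2$, followed by Lemma 5, gives the bound.

In $L^p$, use an isometric copy of $\ell_p^{3m}$ which is the range of a norm-one projection. Compose $f$ and $Jz$ with this projection, and let $m\to\infty$. $\square$

## 4. APPLICATION

We first show that the threshold of Theorem 2, including its constant, persists when the maps are given explicitly.

**Theorem 5.** *Fix rational $\delta,\varepsilon>0$ with $\varepsilon<2\sqrt\delta-4\delta$. Consider (P$_1$) in $\mathbb R^n$, with $n$ part of the input, $C$ a half-space and $U$ nonexpansive. Suppose that $A$ and $U$ are given by programs that evaluate them at rational points in time polynomial in the input length and the number of digits requested. Unless P $=$ NP, no polynomial-time algorithm finds an $\varepsilon$-solution of every such instance.*

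*Proof.* Put $\ell=(\varepsilon+4\delta)/(2\sqrt\delta)<1$ and $\nu=\sqrt{1-\ell^2}$. Given a Boolean formula in $k$ variables, choose a prime $q=O(k)$ with $q\ge4k/\nu^2$. For $w\in\{0,1\}^k$, let $P_w(X)=\sum_{i=1}^kw_iX^i$. Let $\xi_w\in\mathbb R^{q^2}$ be $q^{-1/2}$ times the indicator of the graph of $P_w$ in $\mathbb F_q^2$. This is a unit vector.

Let $S$ be the set of $\xi_w$ for which $w$ satisfies the formula. Use Lemma 7 with
$$\lambda=\delta,\qquad G=I,\qquad h(x)=\sigma\min\{\ell,\operatorname{dist}(x,S)\}.$$

We claim that all $w$ with $\|x-\xi_w\|<\ell$ can be listed in polynomial time. For such $w$, we have $1-\ell<\|x\|<2$ and
$$2\langle x,\xi_w\rangle>\|x\|^2+\nu^2\ge2\nu\|x\|.$$
So suppose $\|x\|<2$. Let $M=\lceil2\sqrt q/(\nu(1-\ell))\rceil$ and $W(s,t)=\lfloor M\max\{x_{s,t},0\}\rfloor$. For each such $w$,
$$\sum_sW(s,P_w(s))>M\nu\sqrt q\,\|x\|-q\ge\tfrac12M\nu\sqrt q\,\|x\|\ge\Big(k\sum_{s,t}W(s,t)^2\Big)^{1/2}.$$
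Since $\sum W\le2Mq$, Lemma 3 proves the claim. Testing the listed assignments evaluates $h$, and hence $A$ and $U$, in polynomial time.

If $w$ satisfies the formula, then $(\xi_w,0)$ shows that we have an instance of (P$_1$). By (6), every $\varepsilon$-solution $(x,t)$ has $\operatorname{dist}(x,S)<\ell$. The list at $x$ then contains a satisfying assignment. Running a polynomial-time solver up to its time bound and checking this list would therefore decide satisfiability. $\square$

The residual $\rho$ need not be convex, and one might expect a convex measure of accuracy to avoid the loss. For two variational inequalities on $B$, the standard convex measure is the dual gap
$$\Gamma(x)=\max_{i=1,2}\ \sup_{y\in B}\langle A_iy,x-y\rangle.$$

**Theorem 6.** *Let $B$ be the Euclidean unit ball of $\mathbb R^n$, $n\ge4$, and let $0<\delta\le\frac1{16}$. Consider monotone $4$-Lipschitz maps $A_1,A_2:B\to\mathbb R^n$ with $\min_B\Gamma\le\delta$. Finding $x\in B$ with $\Gamma(x)\le\sqrt\delta/6$ requires at least $\frac18e^{(n-2)\delta/800}-1$ exact evaluations.*

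*Proof.* Put $t=\sqrt\delta$ and $\eta=t/20$. Let $(u,w)$ be a uniformly random orthonormal pair orthogonal to $e_1,e_2$, and put $v=e_1+w$. Let $S$ be rotation through a right angle on $\operatorname{span}\{e_1,e_2\}$ and zero on its orthogonal complement. Define
$$A_1x=x+(\langle x,u\rangle-\eta)_+(2v+u),\qquad A_2x=S(x-te_1).$$
The map $A_1$ is continuous and affine on two half-spaces, with linear parts $I$ and $M=I+(2v+u)u^{\mathsf T}$. For $h=h'+su$ with $h'\perp u$, we have $\langle Mh,h\rangle=\|h'+sv\|^2$. Hence both maps are monotone. Since $\|2v+u\|=3$, both are $4$-Lipschitz.

**Step 1: A point with small gap.** Let $k=t(e_1-w)$ and $z=\eta u+k$. The gap of $A_2$ at $z$ is zero. If $\langle y,u\rangle\le\eta$, then $\langle A_1y,z-y\rangle\le\|z\|^2/4\le\delta$. Otherwise write $y=\eta u+h'+su$ with $s>0$. Since $k$ is orthogonal to $u$ and $v$,
$$\langle A_1y,z-y\rangle=-\eta s+\langle h'+sv,k\rangle-\|h'+sv\|^2\le\|k\|^2/4\le\delta.$$
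So $\Gamma(z)\le\delta$.

**Step 2: Points with large gap.** Let $V=\{x\in B:|\langle x,u\rangle|\le\eta,\ |\langle x,w\rangle|\le\eta\}$. On $V$ we have $A_1x=x$. For $x\in V$, the test point $y=\eta u+(u-v)/2\in B$ gives
$$\Gamma(x)\ge\tfrac12x_1-3\eta-2\eta^2\ge\tfrac12x_1-\tfrac t5.$$
Since $S$ is skew, the gap of $A_2$ at $x$ is
$$\sup_{y\in B}\langle S(x-te_1),te_1-y\rangle\ge\tfrac34|x_1-t|.$$
Use the first bound when $x_1\ge3t/4$ and the second otherwise. This gives $\Gamma>t/6$ on $V$.

By the standard estimate for spherical caps, a fixed $x\in B$ lies outside $V$ with probability at most $4e^{-(n-2)\eta^2/2}$. Lemma 5 completes the proof. $\square$

## 5. NUMERICAL ILLUSTRATION

**Example 1.** Take $n=101$ and $\delta=10^{-8}$, so that $2\sqrt\delta=2\cdot10^{-4}$. A single run of the method in Theorem 2 reaches $\varepsilon=2.01\cdot10^{-4}$. Table 1 gives lower bounds for smaller values of $\varepsilon$. The entries are calculated from (4) and are not the output of an experiment.

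**Table 1.** Evaluations needed by every algorithm in the worst case

| $\varepsilon$ | (P$_1$) | (P$_2$) |
|---|---|---|
| $1.5\cdot10^{-4}$ | $>10^{12}$ | $>10^{24}$ |
| $10^{-4}$ | $>10^{29}$ | $>10^{59}$ |
| $10^{-5}$ | $>10^{129}$ | $>10^{259}$ |

**Remark 2.** The results relate to [17, 18] as follows.

(i) Theorem 1 allows errors in both maps, bounds the number of steps, and does not require 2-uniform convexity.

(ii) Theorems 2 and 3 apply to all algorithms. They show that shrinking projections with suitably weakened cuts reach the best attainable accuracy, up to $O(\delta)$ in Hilbert space and up to a constant factor in $L^p$.

(iii) Theorem 4 shows that the result of [18] for nonexpansive maps has no extension to $L^p$, $p\ne2$, that is stable under errors and has a uniform bound on the number of evaluations.

## 6. CONCLUDING REMARKS

In Hilbert space, a monotone variational inequality and a nonexpansive fixed point problem can each be solved to nearly the precision of their data. In the worst case, solving them together loses half of the correct digits, and each digit regained costs a factor exponential in the dimension. In $L^p$, with a relatively nonexpansive map, the fraction of digits retained is $\beta(p)$, which depends on both the convexity and the smoothness of the space.

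The lower bounds for (P$_2$) concern adversarial errors, and none of the lower bounds assumes an error bound condition. We have not determined the sharp constant in Theorem 3, or whether the logarithm in Proposition 1 is necessary.
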